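# A Sharp Threshold for the Accuracy-Diversity Trade-Off in Split Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Split logistic regression fits $G$ sparse models under a diversity penalty and averages their log-odds. Its known consistency theorem assumes a vanishing penalty and makes every individual model consistent. We determine how far consistency extends beyond this regime, for fixed $G$, fixed designs and true log-odds bounded in absolute value by $B$.

There is a sharp threshold $\tau_G$, which decreases strictly from $\tau_2=2.399\ldots$ to $1+W(1/e)=1.278\ldots$, where $W$ is Lambert's function. For $B<\tau_G$, consistency forces both the fitted penalty and the diversity of the predictions to vanish, for every tuning and every coordinatewise minimizer. For $B>\tau_G$ neither has to vanish. We find the largest limiting penalty compatible with consistency and attain it at global minimizers.

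For every $G\ge2$, this yields a design with exponentially many predictors on which a suitably tuned ensemble of $G$ models has excess risk $O_P(1/n)$. On that design the elastic net, all smaller split ensembles, and probability-averaged split ensembles of any fixed size are inconsistent at every local minimizer, however they are tuned.

*Keywords:* Accuracy-diversity trade-off; Ensembling function; Lower bound; Phase transition; Split modeling.

## 1 Introduction

Gene expression data often support several different explanations of a disease. Christidis, Van Aelst and Zamar (2021), henceforth CVZ, exploit this by fitting several penalized logistic models together, discouraging them from sharing genes, and averaging their linear predictors. Their experiments suggest that the ensemble can gain accuracy while its models lose accuracy and become more diverse.

The available theory does not cover this behavior. The consistency proof of CVZ bounds the average excess risk of the individual models and then applies convexity. Its hypotheses make the penalty vanish, and its conclusion makes all the models agree in the limit. Can an ensemble be consistent while its models remain shrunken and different from one another?

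We show that the answer depends on how extreme the true class probabilities are. For fixed designs and a fixed number of models, it is always no if these probabilities lie in $[0.22,0.78]$. With two models it can be yes exactly when they are allowed to leave an interval that is approximately $[0.083,0.917]$. The reason is that an average of log-odds can be overconfident, and this overconfidence can cancel shrinkage exactly. We determine how much shrinkage can be cancelled.

The cancellation matters in high dimensions, because a penalty of constant size excludes exponentially many irrelevant genes. It also bears on two questions raised by CVZ: how many models to use, and whether another ensembling function would predict better. In our examples, removing one model, or averaging probabilities instead of log-odds, raises the excess risk from order $1/n$ to a constant.

Section 2 reviews earlier work. Section 3 gives the threshold, the lower bounds and the matching examples. Section 4 treats the number of models in high dimensions, and Section 5 treats unbalanced classes. Section 6 concludes. All proofs are in the Appendix.

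## 2 Known Limits of Classification Methods

### 2.1 Sparse Methods

Write $\langle v\rangle=n^{-1}\sum_i v_i$ for $v\in\mathbb R^n$, and apply functions and products to vectors entrywise. The design is fixed. Its columns $x_1,\dots,x_p$, called genes, satisfy $\langle x_j\rangle=0$ and $\langle x_j^2\rangle=1$. The labels $y_i\in\{0,1\}$ are independent, with $\mathbb P(y_i=1)=S(f_i^*)$, where $S(t)=e^t/(1+e^t)$ and $f^*=\beta_0^*+\sum_j\beta_j^*x_j$.

With $\ell(t)=\log(1+e^t)$, the empirical loss and the excess risk of a vector $f$ of log-odds are
$$\mathcal V_n(f)=\langle \ell(f)-yf\rangle,\qquad \mathcal E(f)=\langle \ell(f)-\ell(f^*)-S(f^*)(f-f^*)\rangle .$$
Consistency means that $\mathcal E\to0$ in probability.

In linear regression, Dalalyan, Hebiri and Lederer (2017) give designs on which the Lasso has a slow rate for every tuning. Zhang, Wainwright and Jordan (2017) obtain slow rates at local minima of general coordinate-separable penalties. Bellec (2018) identifies two obstacles for convex penalties: a small penalty fits the noise, and a large penalty causes bias. Our Theorem 3 follows that division. Theorem 2 shows that a split ensemble can escape the second obstacle.

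### 2.2 Ensemble Methods

The diversity penalty is due to Christidis, Lakshmanan, Smucler and Zamar (2020), who prove consistency for squared loss. Theorem 1 of CVZ is the logistic analogue. In the form proved in their appendix, it assumes that $\log p=o(n)$, that both tuning parameters have order $\sqrt{\log p/n}$, and that $\|\beta^*\|_1+\|\beta^*\|_2^2=o(\sqrt{n/\log p})$. A synthesis by the same three authors (arXiv:1812.05678) gives a stylized regression example in which splitting halves the excess risk of best subset selection.

Ambiguity decompositions (Krogh and Vedelsby, 1995; Wood et al., 2023) express the loss of an ensemble as average loss minus diversity. They do not determine which values of these terms fitted models can attain.

The closest impossibility results concern *calibrated* forecasts. A nontrivial arithmetic average of calibrated probabilities is uncalibrated (Dawid, DeGroot and Mortera, 1995; Ranjan and Gneiting, 2010). Satopää (2017) shows that, with finite information sets, no strict mean of distinct calibrated forecasts uses their information efficiently. This includes the mean of log-odds. Fitted logistic models need not be calibrated, but they satisfy score equations. We show that these equations preserve the impossibility for probability averaging, and preserve it for log-odds averaging only up to a threshold.

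## 3 Accuracy and Diversity of Split Logistic Regression Models

Let $f_g=\beta_0^g+\sum_j\beta_j^gx_j$. For $\lambda_s,\lambda_d\ge0$ and $\alpha\in[0,1]$, put $\lambda_1=\alpha\lambda_s$ and $\lambda_2=(1-\alpha)\lambda_s$. The objective of CVZ is
$$\mathcal J=\sum_{g=1}^G\Big[\mathcal V_n(f_g)+\lambda_1\|\beta^g\|_1+\frac{\lambda_2}{2}\|\beta^g\|_2^2\Big]+\lambda_d\sum_{g<h}\sum_j|\beta_j^g||\beta_j^h| .$$
The case $G=1$ is the elastic net. The algorithm of CVZ seeks a coordinatewise minimizer. Every local minimizer is coordinatewise minimal, since $\mathcal J$ is convex in each coordinate.

Write $\operatorname{avg}$ for an average over $g$. The ensemble of CVZ and its probability-averaged alternative have log-odds
$$\bar f=\operatorname{avg} f_g,\qquad \tilde f=S^{-1}\big(\operatorname{avg}S(f_g)\big).$$
The diversity and the mean error of the individual models are
$$D=\operatorname{avg}\langle(S(f_g)-S(\tilde f))^2\rangle,\qquad M=\operatorname{avg}\langle(S(f_g)-S(f^*))^2\rangle .$$
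Note that $D\le M\le1$. We measure the fitted penalty by
$$\Pi=\operatorname{avg}\sum_jw_j^g|\beta_j^g|,\qquad w_j^g=\lambda_1+\lambda_2|\beta_j^g|+\lambda_d\sum_{h\ne g}|\beta_j^h| .$$
This lies between one and two times the penalty per model in $\mathcal J$. Sampling noise enters our lower bounds only through
$$\xi=|\langle y-S(f^*)\rangle|+|\langle(y-S(f^*))f^*\rangle| ,$$
which satisfies $\mathbb E\xi^2\le3/n$ for every $p$.

### 3.1 The Threshold

Let $\psi(t)=tS(t)$. For $\mathbf t\in\mathbb R^G$ with mean $\bar t$, define the Jensen gap $\Gamma(\mathbf t)=\operatorname{avg}\psi(t_g)-\psi(\bar t)$. For $G\ge2$, set
$$\kappa_G(B)=\max_{|\bar t|\le B}\{-\Gamma(\mathbf t)\},\qquad \tau_G=\sup\{B\ge0:\kappa_G(B)=0\}.$$
Under squared loss the role of $\psi$ is played by $t^2$, whose gap is never negative. The function $tS(t)$ is not convex.

Let $\underline\tau=1.278\ldots$ solve $t=1+e^{-t}$, and let $\overline\tau=2.399\ldots$ be the positive solution of $t\tanh(t/2)=2$. Put $\omega=\underline\tau-1=W(1/e)$.

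**Proposition 1.** *We have $\overline\tau=\tau_2>\tau_3>\cdots$ and $\tau_G\to\underline\tau$. For $B\ge\underline\tau$,*
$$\Big(1-\frac1G\Big)\omega-\frac{B}{1+e^B}\ \le\ \kappa_G(B)\ \le\ \omega-\frac{B}{1+e^B}.$$

For the ten models used in the simulations of CVZ, this gives $\tau_{10}<1.87$, a class probability below $0.87$.

### 3.2 Lower Bounds

**Theorem 1.** *Fix $G\ge2$ and $B>0$. There is a constant $C=C(G,B)$ with the following property. Take any design with $\max_i|f_i^*|\le B$, any labels, any tuning and any coordinatewise minimizer, and put $r=\sqrt{\mathcal E(\bar f)}+\xi$.*

*(a) We have $\Pi\le\kappa_G(B)+Cr$.*

*(b) If $B<\tau_G$, then $\Pi+M\le Cr$.*

*(c) If $G=2$ and $B=\tau_2$, then $\Pi+M^2\le Cr$.*

*(d) For every $B$, and also for $G=1$, we have $\Pi+M\le C\big(\sqrt{\mathcal E(\tilde f)}+\xi\big)$.*

These inequalities are deterministic, so they cover cross-validated tuning. Below the threshold, diversity $D$ costs excess risk of order at least $D^2$, up to an error $O_P(1/n)$. Probability averaging pays this cost for every $B$.

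### 3.3 Matching Examples

Take two unstandardized genes with equally frequent values $\pm(2,6)$ and $\pm(6,2)$. Let the true log-odds be their average, $\pm4$. The population Lasso on either gene alone, with penalty $-\Gamma(2,6)=0.0546\ldots$, has coefficient exactly one. Each model is penalized and wrong, yet their average is the truth. The next theorem shows that the split objective selects such models by itself, up to the limit in Theorem 1(a).

Call a design *paired* if $n$ is even and rows $2i-1$ and $2i$ coincide for every $i$. A *noise gene* equals $(1,-1)$ or $(-1,1)$ on each pair, according to fair signs that are independent of each other and of $y$. To *pad at rate $c$* is to append $\lfloor e^{cn}\rfloor$ independent noise genes, with true coefficients zero. Probabilities then include these signs.

**Theorem 2.** *Fix $G\ge2$. Suppose that $B>\tau_G$, or that $G\ge3$ and $B=\tau_G$. There are paired designs with $p=G$ and $\max_i|f_i^*|\le B$, and a constant $\lambda_s$ with $\lambda_s\|\beta^*\|_1\to\kappa_G(B)$, for which the following holds with $\alpha=\lambda_d=1$. Global minimizers exist with probability tending to one, and all of them satisfy*
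$$\mathcal E(\bar f)=O_P(1/n),\qquad \Pi\to_P\kappa_G(B),\qquad D\to_PD_\infty>0 .$$
*If $B>\tau_G$, then $\lambda_s>0$, and these conclusions still hold after padding at any rate $0<c<\lambda_s^2$.*

Thus $\kappa_G(B)$ is exactly the largest limiting fitted penalty of a consistent ensemble. Consistency with nonvanishing diversity is possible if and only if $B>\tau_2$ when $G=2$, and if and only if $B\ge\tau_G$ when $G\ge3$.

The powers in Theorem 1 are also optimal, and the threshold governs diversity of votes as well as diversity of probabilities.

**Proposition 2.** *Fix $G\ge2$ and $B>0$. Each of the following occurs at the global minimizers, for suitable fixed tuning and designs with $\max_i|f_i^*|\le B$.*

*(a) $(\mathcal E(\bar f),D)\to_P(\mathcal E_\infty,D_\infty)$, where $D_\infty>0$ is arbitrarily small and $\mathcal E_\infty\le C(G,B)D_\infty^2$. If $G=2$ and $B=\tau_2$, then also $\mathcal E_\infty\le CD_\infty^4$.*

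*(b) If $B>\tau_G$, then $\mathcal E(\bar f)=O_P(1/n)$, all the $|f_i^*|$ equal one positive constant, and the models disagree about the class of a nonvanishing fraction of the samples.*

Conversely, if $\min_i|f_i^*|\ge s>0$, the fraction of samples with a divided vote is at most $GM/(S(s)-1/2)^2$. Under this margin condition, the entropy measure of diversity reported by CVZ vanishes for consistent ensembles below the threshold.

## 4 The Number of Models

**Theorem 3.** *Fix $G\ge1$ and $B,c,\nu>0$. Take any paired designs with $q=e^{o(n)}$ genes such that $\max_i|f_i^*|\le B$ and $S(f^*)$ has empirical standard deviation at least $\nu$. Pad them at rate $c$. There is $\eta>0$ such that, with probability tending to one, every local minimizer under every tuning satisfies $\mathcal E(\tilde f)\ge\eta$. If $G=1$ or $B<\tau_G$, it also satisfies $\mathcal E(\bar f)\ge\eta$.*

Below the threshold, exponentially many noise genes therefore destroy consistency on every such design. Above it, the condition $\log p=o(n)$ of CVZ can fail while the rate is parametric. Choosing $\tau_G<B<\tau_{G-1}$ in Theorem 2, with $\tau_1=\infty$, gives the following.

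**Corollary 1.** *For every $G\ge2$ there are designs with $p=e^{\Theta(n)}$ on which the globally optimal ensemble of $G$ models, with suitable fixed tuning, has excess risk $O_P(1/n)$. On the same designs, with probability tending to one, the following have excess risk bounded away from zero, uniformly over tunings and local minimizers:*

- *the Lasso, ridge regression and the elastic net;*
- *split logistic regression with fewer than $G$ models;*
- *split logistic regression with probability averaging and any fixed number of models.*

The diminishing returns in $G$ that CVZ observe are therefore not a general law. Any given step from $G-1$ to $G$ models can be the one that makes consistency possible.

## 5 Class Imbalance

With unbalanced classes, the true log-odds may lie in an asymmetric interval $[a,b]$. When the number of models is unrestricted, the boundary has a closed form.

**Theorem 4.** *Let $a<b$.*

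*(a) Suppose that $b-a<2+e^a+e^{-b}$. If all $f_i^*\in[a,b]$, then every coordinatewise minimizer, for every $G$ and every tuning, satisfies $\Pi+M\le C(\sqrt{\mathcal E(\bar f)}+\xi)$. Here $C$ depends only on $a$ and $b$.*

*(b) Suppose that $b-a>2+e^a+e^{-b}$. For every sufficiently large $G$, there are designs with all $f_i^*\in\{a,b\}$ and a fixed tuning for which the global minimizers have $\mathcal E(\bar f)=O_P(1/n)$, while $\Pi$ and $D$ have positive limits.*

## 6 Discussion and Future Directions

The consistency theorem of CVZ describes ensembles whose penalty vanishes and whose models agree. Below $\tau_G$ there are no other consistent ensembles. Above $\tau_G$, averaging log-odds can absorb a penalty of up to $\kappa_G(B)$, and probability averaging cannot absorb any.

The lower bounds in Theorems 1 and 4(a) cover arbitrary designs and tunings. The examples are special: their relevant genes are exchangeable, and $\lambda_s$ is chosen with knowledge of the distribution. The competitors in Corollary 1 are allowed the same knowledge. We make no comparison with methods that refit after selection. We also do not show that coordinate descent with cross-validation finds these solutions. It remains open whether it does, and how much of the cancellation occurs in real expression data.

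## Appendix

Appendix A studies the Jensen gap. Appendix B proves the lower bounds, and Appendix C constructs the examples.

## A The Jensen Gap

### A.1 Preliminaries

Put $\psi_\theta(t)=(t-\theta)S(t)$, so that $\psi_0=\psi$. Differentiation gives
$$\psi_\theta'(t)=S'(t)(t+1+e^t-\theta)=1+S'(t)(t-1-e^{-t}-\theta),\tag{1}$$
$$\psi_\theta''=S(1-\psi_\theta')+(1-S)\psi_\theta',\qquad \psi''(t)=S'(t)\{2-t\tanh(t/2)\}.\tag{2}$$
Hence $\psi'$ increases from $0$ to $1$ on $[-\underline\tau,\underline\tau]$. On $(\underline\tau,\infty)$ it exceeds $1$, increasing strictly up to $\overline\tau$ and decreasing strictly afterwards. Also $\psi'(-t)=1-\psi'(t)$. In particular, $\psi'$ takes no value three times.

Let $\phi(t)=tS(-t)=t-\psi(t)$. It increases to its maximum $\phi(\underline\tau)=\omega$ and then decreases. This extremum is familiar from the use of $\psi$ as an activation function (Elfwing, Uchibe and Doya, 2018). We have
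$$-\Gamma(\mathbf t)=\operatorname{avg}\phi(t_g)-\phi(\bar t),\qquad\Gamma(-\mathbf t)=\Gamma(\mathbf t).\tag{3}$$
Since $|\psi(t)-\max(t,0)|\le\omega$, we have $\Gamma(\mathbf t)\to\infty$ as $\|\mathbf t\|\to\infty$ with $\bar t$ bounded. The extrema used below are therefore attained.

The next reduction is the equal-variables argument for half-convex functions; see Cîrtoaje and Baiesu (2011).

**Lemma 1.** *Let $s\ge0$. A nonconstant minimizer of $\Gamma$ on $\{\bar t=s\}$ is a permutation of $(u,\dots,u,v)$, with $\underline\tau<u<\overline\tau<v$.*

*Proof.* By the Lagrange condition, all the $\psi'(t_g)$ are equal. The entries thus take two values. Either both are below $-\underline\tau$, which $s\ge0$ excludes, or they are $u$ and $v$ as stated. If two entries equalled $v$, moving them apart would lower $\Gamma$, because $\psi''(v)<0$. ∎

### A.2 Proof of Proposition 1

*Bounds on $\kappa_G$.* Lemma 1 gives $\Gamma\ge0$ for $|\bar t|\le\underline\tau$. For $\underline\tau\le\bar t\le B$, equation (3) gives $-\Gamma\le\omega-\phi(B)$. This proves the upper bound. The vector $(\underline\tau,\dots,\underline\tau,v)$ with mean $B$ proves the lower bound. Together they imply $\tau_G\to\underline\tau$.

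*Two models.* Put $U=\tanh s$ and $V=\tanh d$, with $d>0$. Since $\psi(2s)=s+s\tanh s$, the addition formula for $\tanh$ gives
$$\Gamma(2s-2d,\,2s+2d)=\frac{V^2(1-U^2)}{1-U^2V^2}\,\big(d\coth d-s\tanh s\big).\tag{4}$$
The infimum of $d\coth d$ is $1$. So (4) is nonnegative for all $d$ exactly when $|2s|\le\overline\tau$, and $\tau_2=\overline\tau$.

*Strict decrease.* Let $G\ge3$. At $\mathbf t=(\overline\tau-\delta,\dots,\overline\tau-\delta,\overline\tau+(G-1)\delta)$,
$$\Gamma(\mathbf t)=\tfrac16\psi'''(\overline\tau)(G-1)(G-2)\delta^3+O(\delta^4).$$
This is negative for small $\delta>0$, by (2). By continuity, $\tau_G<\overline\tau$.

Choose $s_k\downarrow\tau_G$ such that $\Gamma$ has a negative minimum on $\{\bar t=s_k\}$. By Lemma 1 the minimizers have positive entries, so they are bounded, and each has an entry above $\overline\tau$. A subsequential limit has mean $\tau_G$ and is therefore nonconstant. Its gap is at most zero, while $\Gamma\ge0$ on $\{\bar t=\tau_G\}$ by continuity. By Lemma 1,
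$$\text{some }(u,\dots,u,v)\text{ with }\underline\tau<u<\overline\tau<v\text{ has mean }\tau_G\text{ and gap }0.\tag{5}$$

Subtract from $\psi$ the affine function that agrees with it at $u$ and $v$, and call the difference $\Delta$. By (5), $\Delta$ vanishes at $u<\tau_G<v$, so $\Delta'$ has two zeros in $(u,v)$. On $(0,\infty)$, $\Delta'$ increases strictly and then decreases strictly. Hence $\Delta<0$ on $(v,\infty)$.

Put $v'=v+\tau_G-u$. The vector $(u,\dots,u,v')\in\mathbb R^{G+1}$ has mean $\tau_G$ and gap $\Delta(v')/(G+1)<0$. By continuity, $\tau_{G+1}<\tau_G$. ∎

### A.3 A Quantitative Bound

Define $Q(\mathbf t)=\operatorname{avg}\min\{(t_g-\bar t)^2,1\}$.

**Lemma 2.** *If $B<\tau_G$, then $\Gamma\ge c_0Q$ on $\{|\bar t|\le B\}$ for some $c_0>0$. If $G=2$ and $B=\tau_2$, then $\Gamma\ge c_0Q^2$ on this set for some $c_0>0$.*

*Proof.* Suppose that $\Gamma(\mathbf t)=0$ and $|\bar t|<\tau_G$. Then $\mathbf t$ is an unconstrained local minimizer of $\Gamma$, so $\psi'(t_g)=\psi'(\bar t)$ for all $g$. If $\mathbf t$ were nonconstant, $\psi'$ would take one value at the three points $\min t_g<\bar t<\max t_g$. So $\mathbf t$ is constant.

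Choose $\delta>0$ with $B+\delta<\overline\tau$. Where $\max|t_g-\bar t|\le\delta$, the first claim follows from strong convexity of $\psi$ on $[-B-\delta,B+\delta]$. Where $\max|t_g-\bar t|\ge\delta$, the gap is positive, continuous and coercive, so it has a positive lower bound.

For the second claim, (4) is at least a constant times $\tanh^2(d)(d\coth d-1)$. This function is increasing and is asymptotic to $d^4/3$ at zero. ∎

## B Lower Bounds

### B.1 Preliminaries

At a coordinatewise minimizer,
$$\langle y-S(f_g)\rangle=0,\qquad|\langle x_j(y-S(f_g))\rangle|\le w_j^g .\tag{6}$$
Moreover, $\langle x_j(y-S(f_g))\rangle=w_j^g\operatorname{sign}\beta_j^g$ whenever $\beta_j^g\ne0$. Multiplying by the coefficients and summing gives, for every $\theta\in\mathbb R$,
$$\Pi=\operatorname{avg}\langle(y-S(f_g))(f_g-\theta)\rangle.\tag{7}$$
With $\theta=0$, each term is a value of $\phi$, so $\Pi\le\omega<1$. Theorems 1 and 4(a) are thus trivial when the relevant excess risk exceeds $1$. In their proofs we assume that it does not.

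The function $\ell$ is convex, and $\ell''$ is bounded below on $[-B-1,B+1]$. An error $d$ in the log-odds therefore costs at least a constant times $\min(d^2,|d|)$. By Cauchy–Schwarz,
$$\langle|f-f^*|\rangle\le C\sqrt{\mathcal E(f)}\qquad\text{if }\mathcal E(f)\le1.\tag{8}$$

Recenter the models by setting $e_g=f_g-\bar f+f^*$, so that $\operatorname{avg}e_g=f^*$. Let $\Gamma_\theta$ be the Jensen gap of $\psi_\theta$. In each row,
$$\operatorname{avg}(y-S(e_g))(e_g-\theta)=(y-S(f^*))(f^*-\theta)-\Gamma_\theta(\mathbf e).$$
The map $t\mapsto(y_i-S(t))(t-\theta)$ is $(2+|\theta|)$-Lipschitz. So (7) and (8) give
$$\Pi+\langle\Gamma_\theta(\mathbf e)\rangle\le(1+|\theta|)\xi+(2+|\theta|)\langle|\bar f-f^*|\rangle\le C(B,\theta)\,r.\tag{9}$$
Finally, $|S(f_g)-S(f^*)|\le\min(|f_g-\bar f|,1)+\min(|\bar f-f^*|,1)$. Hence
$$M\le2\langle Q(\mathbf e)\rangle+C\sqrt{\mathcal E(\bar f)}.\tag{10}$$

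**Lemma 3.** *If two models share a gene at a local minimizer, then $\lambda_d\le1/4+\lambda_2$.*

*Proof.* Increase the absolute value of one of the two coefficients by $t$ and decrease the other by $t$. Near $t=0$ the objective is smooth. Its second derivative is at most $2(1/4+\lambda_2)-2\lambda_d$, and it must be nonnegative. ∎

### B.2 Proof of Theorem 1

Take $\theta=0$ in (9). Part (a) follows from $\Gamma(\mathbf e)\ge-\kappa_G(B)$. Part (b) follows from Lemma 2 and (10). So does part (c), using $\langle Q\rangle^2\le\langle Q^2\rangle$.

For (d), the function $z\mapsto(1-z)S^{-1}(z)$ on $(0,1)$ has second derivative $-1/\{z^2(1-z)\}\le-6$. By symmetry, the same bound holds for $z\mapsto-zS^{-1}(z)$. Applying strong concavity in each row of (7) gives
$$\Pi+3D\le\langle(y-S(\tilde f))\tilde f\rangle\le\xi+2\langle|\tilde f-f^*|\rangle .$$
Also $M=D+\langle(S(\tilde f)-S(f^*))^2\rangle\le D+\langle|\tilde f-f^*|\rangle$. Now use (8). ∎

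### B.3 Proof of Theorem 4(a)

Choose $\theta$ with $b-1-e^{-b}<\theta<a+1+e^a$. By (1), there are $t_-<a$ and $t_+>b$ such that $\psi_\theta'$ is negative below $t_-$, lies in $[0,1]$ on $[t_-,t_+]$, and exceeds $1$ above $t_+$. By (2), $\psi_\theta''$ has a positive lower bound on $[t_-,t_+]$.

It follows that, for $s\in[a,b]$ and all $t$, the difference $\psi_\theta'(t)-\psi_\theta'(s)$ has the sign of $t-s$ and magnitude at least $2c_0\min(|t-s|,1)$. Here $c_0>0$ depends only on $a$ and $b$. Integrating,
$$\psi_\theta(t)-\psi_\theta(s)-\psi_\theta'(s)(t-s)\ge c_0\min\{(t-s)^2,1\}.$$
Averaging gives $\Gamma_\theta(\mathbf e)\ge c_0Q(\mathbf e)$ for every $G$. Apply (9) and (10), whose constants do not depend on $G$. ∎

### B.4 Proof of Theorem 3

*Many noise genes correlate with the labels.* Put $\mu=\min\{c,S'(B)\}/2$ and $k=\lceil\mu n\rceil$. Each pair has unequal labels with probability at least $2S'(B)$. With probability tending to one, there are at least $k$ such pairs.

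Given these labels, a noise gene has $\langle x_jy\rangle\ge\mu$ with probability at least $2^{-k-1}$. Indeed, it suffices that the gene match the labels on $k$ specified unequal pairs and have a nonnegative total contribution from the other pairs. Since $2^{-k-1}\ge e^{-0.35cn}/4$, with probability tending to one at least $e^{cn/2}$ noise genes have this property. Work on this event.

Suppose that some local minimizer has $\Pi+M\le\epsilon$, where $\epsilon>0$ is a small constant depending only on $G,\mu,\nu$. We derive a contradiction for large $n$.

*The signal bounds the tuning parameters.* Some model $g$ has $\langle(S(f_g)-S(f^*))^2\rangle\le\epsilon$. Let $u$ be $f_g$ with its noise genes removed. On each pair, $u$ is the average of the two values of $f_g$, so $\langle(S(u)-S(f^*))^2\rangle\le2\epsilon$.

For small $\epsilon$, the standard deviation of $S(u)$ is thus at least $\nu/2$, and that of $u$ is at least $2\nu$. The coefficients of the $q$ original genes in model $g$ then have $\ell_1$ norm at least $2\nu$. Hence
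$$2\nu\lambda_1+4\nu^2\lambda_2/q\le G\epsilon.\tag{11}$$

*The noise forces a large penalty.* Take a noise gene with $\langle x_jy\rangle\ge\mu$, and let $h$ maximize $|\beta_j^h|$. Since $\langle x_jS(f^*)\rangle=0$, (6) gives $w_j^h\ge\mu-\sqrt{G\epsilon}$. For small $\epsilon$, (11) then gives $w_j^h-\lambda_1\ge\mu/2$.

Whether or not the gene is shared, Lemma 3 gives $w_j^h-\lambda_1\le G(1+\lambda_2)|\beta_j^h|$. Summing the contributions of these genes to $\Pi$,
$$\Pi\ge\frac{e^{cn/2}\mu^2}{4G^2(1+\lambda_2)}.$$
By (11), $\lambda_2\le G\epsilon q/(4\nu^2)=e^{o(n)}$. The right side therefore tends to infinity, which is the contradiction.

So $\Pi+M>\epsilon$ simultaneously for all tunings and local minimizers. Since $\xi\to_P0$, Theorem 1(b) and (d) finish the proof. ∎

## C Constructions

### C.1 Identifying the Global Minimizers

Let $T=(T_1,\dots,T_G)$ be exchangeable with finite support. Assume that $\bar T$ and $T_1-T_2$ are nonconstant. By exchangeability, the covariance matrix of $T$ is then nonsingular.

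The *design generated by $T$* consists of $n/2$ pairs of rows from the support of $T$, with frequencies within $O(1/n)$ of their probabilities. Its genes are the standardized columns, and $f^*=\bar T$. Let $\rho$ be the standard deviation of $T_1$. Then $\|\beta^*\|_1\to\rho$.

For $\kappa\ge0$, define the population objective of one model by
$$F(\gamma_0,\gamma)=\mathbb E\big[\ell(\gamma_0+\gamma^\top T)-S(\bar T)(\gamma_0+\gamma^\top T)\big]+\kappa\|\gamma\|_1 .$$
Let $A_m$ be the amount by which the minimum of $F$ over $m$ specified genes improves on the intercept-only minimum. Let $(\gamma_0^\circ,\gamma_1^\circ)$ be the minimizer with one gene.

**Lemma 4.** *Suppose that*
$$A_m<mA_1\qquad(2\le m\le G).\tag{12}$$
*Take $\alpha=\lambda_d=1$ and $\lambda_s=\kappa/\rho$. With probability tending to one, global minimizers exist, and in each of them, after relabeling, model $g$ uses only gene $g$. Its intercept and its coefficient on $T_g$ are $(\gamma_0^\circ,\gamma_1^\circ)+O_P(n^{-1/2})$. If $\kappa>0$, the same holds after padding at rate $0<c<\lambda_s^2$.*

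*Proof.* Let $F_n$ be the empirical objective of one model in the coordinates $(\gamma_0,\gamma)$. The row frequencies and column scales have errors $O(1/n)$, and the labels contribute a linear term with coefficients $O_P(n^{-1/2})$. So $F_n-F$ vanishes at zero and is globally Lipschitz with constant $O_P(n^{-1/2})$.

The loss in $F$ has a positive definite Hessian and grows at least linearly. On each set of genes, $F$ therefore exceeds its minimum by at least a constant times $\min(d^2,d)$ at distance $d$ from its minimizer. Consequently $F_n$, and hence $\mathcal J$, is coercive with probability tending to one. The restricted minimizers of $F_n$ lie within $O_P(n^{-1/2})$ of those of $F$, and the minimum values converge.

By Lemma 3, the models at a global minimizer use disjoint sets of genes. Global minimization thus amounts to choosing disjoint sets and minimizing $F_n$ on each. Sets of sizes $m_1,\dots,m_G$ have limiting total improvement $\sum_gA_{m_g}$, where $\sum_gm_g\le G$. Since $A_1\le A_2<2A_1$, we have $A_1>0$. By (12), the total is maximal exactly when every $m_g=1$. There are finitely many choices, so the first claim follows.

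Now pad the design. Hoeffding's inequality gives $\mathbb P(|\langle x_jy\rangle|\ge\lambda_s)\le2e^{-n\lambda_s^2}$ for each noise gene. With probability tending to one, all of them have $|\langle x_jy\rangle|<\lambda_s$.

Deleting the noise genes from a model averages its log-odds within pairs, which does not increase $\langle\ell(f_g)\rangle$. If any deleted coefficient is nonzero, the increase in $-\langle yf_g\rangle$ is strictly smaller than the saving in the Lasso penalty. The diversity penalty does not increase. The global minimizers are therefore those of the unpadded design. ∎

By exchangeability, $\mathbb E[S(\bar T)T_1]=\mathbb E\psi(\bar T)$. The score equations then show that $(\gamma_0^\circ,\gamma_1^\circ)=(0,1)$ whenever
$$\mathbb ES(T_1)=\mathbb ES(\bar T)\qquad\text{and}\qquad\kappa=-\mathbb E\Gamma(T).\tag{13}$$
Under (12) and (13), Lemma 4 gives $\max_i|\bar f_i-f_i^*|=O_P(n^{-1/2})$. Since $\ell''\le1/4$, we obtain
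$$\mathcal E(\bar f)=O_P(1/n),\qquad\Pi\to_P\kappa,\qquad D\to_P\mathbb E\big(S(T_1)-\operatorname{avg}S(T_g)\big)^2>0.\tag{14}$$

### C.2 Proof of Theorem 2

By Lemma 1, or by (5) at the threshold, there is $\mathbf t=(u,\dots,u,v)$ with $\underline\tau<u<\overline\tau<v$, mean $s\le B$, and $-\Gamma(\mathbf t)=\kappa:=\kappa_G(B)$. Let $T$ be a uniformly random permutation of $\mathbf t$, multiplied by an independent fair sign. Then (13) holds. It remains to verify (12).

By symmetry and strict convexity, the best model on $m$ genes has zero intercept and equal coefficients $z/m$. We may take $z\ge0$, since a negative $z$ is worse than the null model. Put
$$H(t)=\log2-\ell(-t),\qquad v_m=u+\frac{v-u}{m},\qquad\bar\phi=\operatorname{avg}\phi(t_g)=\phi(s)+\kappa .$$
Using $\ell(t)-S(s)t=\ell(-t)+S(-s)t$, we get
$$A_m=\max_{z\ge0}\Big\{\Big(1-\frac mG\Big)H(zu)+\frac mGH(zv_m)-z\bar\phi\Big\}.$$
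On $[0,\infty)$, $H$ is increasing with values in $[0,\log2)$. Since $v_m\le v$,
$$A_m\le A_1+\frac{m-1}{G}\log2.\tag{15}$$

Let $I=H-\phi$. Then $I(t)$ is $\log2$ minus the entropy of a Bernoulli variable with mean $S(t)$, so it is nonnegative and strictly increasing on $[0,\infty)$. By (13), the maximum for $m=1$ occurs at $z=1$. Hence
$$GA_1=(G-1)I(u)+I(v).$$
If $G\ge3$, this exceeds $2I(1.27)+I(2.39)>0.32+0.40>\log2$, and (15) gives (12). If $G=2$, we use the fact that no model improves on the null model by more than the true log-odds do. This gives $A_2\le I(s)<I(v)\le2A_1$.

The theorem now follows from Lemma 4 and (14). ∎

### C.3 Proof of Proposition 2

(a) Let $\mathbf t=(B-\delta,\dots,B-\delta,B+(G-1)\delta)$, form $T$ as in C.2, and take $\kappa=0$. As $\delta\downarrow0$, we have $A_1\to I(B)>0$, while $A_m\le I(B)$. So (12) holds for small $\delta$.

Here $\gamma_0^\circ=0$, and $\gamma_1^\circ$ minimizes the convex function $z\mapsto\operatorname{avg}\{\ell(zt_g)-S(B)zt_g\}$. Its derivative at $1$ is $\Gamma(\mathbf t)$. Its second derivative on $[1/2,2]$ is bounded below uniformly for small $\delta$. Thus $|\gamma_1^\circ-1|=O(|\Gamma(\mathbf t)|)$.

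By Lemma 4, $\mathcal E_\infty=O(\Gamma(\mathbf t)^2)$ and $D_\infty\asymp\delta^2$. In general $\Gamma(\mathbf t)=O(\delta^2)$. If $G=2$ and $B=\tau_2$, then (4) gives $\Gamma(\mathbf t)=O(\delta^4)$.

(b) In C.2, replace $\mathbf t$, with a small probability $\epsilon$, by a fixed vector of mean $s$ that has both a positive and a negative entry. Permute and sign it as before, and set $\kappa=-\mathbb E\Gamma(T)$. For small $\epsilon$, $\kappa$ is positive and (13) holds. The function $F$ changes by an $O(\epsilon)$-Lipschitz function, so the strict inequalities (12) persist. Thus (14) holds, and the models disagree on the new rows. ∎

### C.4 Proof of Theorem 4(b)

Let $K(\mathbf t)=\operatorname{avg}S(t_g)-S(\bar t)$, and define
$$\mathbf t^+=(b-\delta,\dots,b-\delta,\ b+(G-1)\delta),\qquad\mathbf t^-=(a+\delta,\dots,a+\delta,\ a-(G-1)\delta).$$
For fixed $\delta>0$ and $G\to\infty$,
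$$K(\mathbf t^+)\to S(b-\delta)-S(b)<0,\qquad\Gamma(\mathbf t^+)\to\psi(b-\delta)-\psi(b)+\delta,$$
$$K(\mathbf t^-)\to S(a+\delta)-S(a)>0,\qquad\Gamma(\mathbf t^-)\to\psi(a+\delta)-\psi(a).$$
Choose between $\mathbf t^+$ and $\mathbf t^-$ with probabilities proportional to $1/|K(\mathbf t^\pm)|$, and permute uniformly to obtain $T$. For large $G$, this gives $\mathbb EK(T)=0$. Letting first $G\to\infty$ and then $\delta\downarrow0$, (1) gives
$$\frac{\Gamma(\mathbf t^+)}{|K(\mathbf t^+)|}+\frac{\Gamma(\mathbf t^-)}{|K(\mathbf t^-)|}\ \longrightarrow\ \frac{1-\psi'(b)}{S'(b)}+\frac{\psi'(a)}{S'(a)}=2+e^a+e^{-b}-(b-a)<0 .$$
So for small $\delta$ and all sufficiently large $G$, (13) holds with $\kappa=-\mathbb E\Gamma(T)>0$.

Let $I^*$ be the improvement in expected loss of the true log-odds over the best intercept. In the same limit the two mixing probabilities have positive limits, so $I^*$ stays bounded away from zero. We have $\mathbb E|T_1-\bar T|\le2\delta$. Since $\psi$ is $2$-Lipschitz and the loss is $1$-Lipschitz, this gives $\kappa\le4\delta$ and $A_1\ge I^*-6\delta$. Also $A_m\le I^*$ for all $m$. Thus (12) holds for small $\delta$ and all sufficiently large $G$, and (14) applies. ∎
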